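# Limits of independence testing with rearranged copula estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Kroll and Volgushev (2026) showed that, under independence, the centred rearranged empirical copula converges at the parametric rate. We determine how much dependence can be detected from this estimator. The alternatives have a $\beta$-Hölder copula density and are separated from independence in $L^1$. For every $\beta>0$ and every deterministic bandwidth, no test that is a function of the estimator has nontrivial worst-case power at separations of smaller order than $(n^4\log n)^{-\beta/(8\beta+5)}$. For $\beta\ge1$ we construct a test that attains this rate, logarithm included. Up to the logarithm, this is the classical testing rate in dimension $5/2$, although the data are bivariate. We also show that, for bandwidths up to $n^{1/4}$, the root-$n$ limit theorem holds unchanged along explicit alternatives at any separation of smaller order than the classical rate in dimension $5$.

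## 1 Introduction

Monotone rearrangement is usually regarded as harmless, because it cannot move an estimator away from a monotone target (see Chernozhukov et al., 2009). Strothmann et al. (2024) used it to define the rearranged copula $C^\uparrow$, which turns Spearman's $\rho$ and Kendall's $\tau$ into measures that vanish only under independence. To estimate $C^\uparrow$, one cuts the sample into $N$ slices along the first coordinate and sorts the conditional distribution functions of the slices, separately at each level of the second coordinate. Ansari and Wiesel (2026) bounded the estimation error of the resulting measures. Dette, Kroll and Volgushev (2026), henceforth DKV, obtained the null distribution. For $N\to\infty$ and $N(\log n)^{3/2}=o(n^{1/4})$, their estimator $\widehat{C^\uparrow}$ has a Gaussian limit at rate $n^{-1/2}$ after centring. One of their motivations is testing independence, but they do not study power.

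Detection boundaries are known for several related statistics. Shi et al. (2022) and Auddy et al. (2024) treated Chatterjee's coefficient, and Azadkia and Dette (2026) treated a kernel estimator of it. Each of these results concerns a particular statistic. At the other extreme, when all tests are allowed, the optimal separation for $\beta$-smooth densities in dimension $d$ is $n^{-2\beta/(4\beta+d)}$. See Ingster (1987) and Arias-Castro et al. (2018), and for independence testing Berrett et al. (2021) and Kim et al. (2022).

In this paper we ask what can be achieved by an arbitrary function of $\widehat{C^\uparrow}$. The answer bounds the power that any sharper limit theorem, wider bandwidth range or new dependence measure could extract from this estimator. For Hölder alternatives separated in $L^1$, the picture is as follows.

| Tests based on | Separation | Status |
|---|---|---|
| the whole sample | $n^{-2\beta/(4\beta+2)}$ | classical; ranks suffice if $\beta\ge1$ |
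| $\widehat{C^\uparrow}$, any one deterministic $N$ | $(n^2\sqrt{\log n})^{-\beta/(4\beta+5/2)}$ | lower bound for $\beta>0$, attained for $\beta\ge1$ |
| the root-$n$ limit of $\widehat{C^\uparrow}$, $N\le n^{1/4}$ | $n^{-2\beta/(4\beta+5)}$ | lower bound for $\beta>0$ |

For Lipschitz densities the three exponents are $1/3$, $4/13$ and $2/9$. Rearrangement therefore costs a power of $n$, and no later processing recovers it. To our knowledge, no lower bound beyond the classical one was available for the class of all tests based on $\widehat{C^\uparrow}$.

The number $5/2$ has a heuristic explanation. The hardest alternatives oscillate on a $k\times k$ grid, for which the sample supplies $k^2$ degrees of freedom. The cumulative counts of the slices move like random walks, and once two walks have met, the sorted paths no longer tell which is which. Within one row of the grid a walk covers $k^{-1/2}$ standard deviations, while the cloud of walks is about $\sqrt{\log n}$ standard deviations wide. Hence only $k\sqrt{k\log n}$ degrees of freedom survive. Information loss from unknown labels has also been studied in multi-object tracking (Houssineau et al., 2017). We quantify it by the path switching of Karlin and McGregor (1959).

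Section 2 describes the estimator through sorted counts. Section 3 states the results and Section 4 proves them. Technical lemmas are collected in the Appendix.

## 2 Rearranged copula estimators and sorted counts

Let $(U_i,V_i)$, $i=1,\dots,n$, be i.i.d. with copula density $c$. Uniform margins are no restriction, since the estimator uses only ranks. We write $\mathbb P_c$ for the law of the sample and $\mathbb P_0$ for the case $c=1$.

Fix $N\in\{1,\dots,n\}$ and put $m=n/N$. The slice $A_j$ consists of the indices whose $U$-rank lies in $(\lceil (j-1)m\rceil,\lceil jm\rceil]$. Its size $m_j$ satisfies $|m_j-m|<1$. Define
$$S_j(v)=\#\{i\in A_j:V_i\le v\},$$
and let $S^*(v)=(S_1^*(v)\ge\dots\ge S_N^*(v))$ be the sorted counts. With $V_{(0)}=0$, the estimator of DKV based on increments of the empirical copula is
$$\widehat{C^\uparrow}(t,v)=\frac1n\int_0^{Nt}S^*_{\lceil y\rceil}\big(V_{(\lceil nv\rceil)}\big)\,dy.\tag{2.1}$$
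Thus observing the path $S^*$ is equivalent to observing $\widehat{C^\uparrow}$ and the order statistics of the $V_i$.

We need two properties of $S^*$ under $\mathbb P_0$. Condition on the $U_i$ and reveal the $V_i$ from the top down. For $v\le s$ let
$$\mathcal F_v=\sigma(V_i\vee v:i\le n),\qquad \mathcal G_{s,v}=\mathcal F_s\vee\sigma(S^*(w):w\ge v),\qquad \mathcal G_s=\mathcal G_{s,0}.$$
Given $\mathcal F_v$, the remaining observations are independent and uniform on $[0,v]$. The conditional law of $S^*$ on $[0,v]$ therefore depends only on $S^*(v)$. Since $\mathcal G_{s,v}\subset\mathcal F_v$, this gives the first property:
$$\mathbb E_0[Z\mid\mathcal G_s]=\mathbb E_0[Z\mid\mathcal G_{s,v}]\quad\text{for integrable }\mathcal F_v\text{-measurable }Z.\tag{2.2}$$

For the second property, fix $s$. Let $\tau_1>\tau_2>\cdots$ be the values $V_i\le s$, and let $W_r$ be the slice of $\tau_r$. Say that $j$ and $j'$ *have met by* $w$ if $S_j(v)=S_{j'}(v)$ for some $v\in[w,s]$. Let $M_j(w)$ count the slices that have met $j$ by $w$, including $j$ itself.

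Given $\mathcal G_s$, the word $(W_r)$ is uniform among the words compatible with the counts $S_j(s)$ and with $S^*$. Exchange the letters $j$ and $j'$ from the first index $r'$ with $S_j(\tau_{r'})=S_{j'}(\tau_{r'})$ onwards, if there is such an index. This is an involution of the set of compatible words. Hence
$$\mathbb P_0(W_r=j,\ j\text{ and }j'\text{ have met by }\tau_r\mid\mathcal G_s)\le\mathbb P_0(W_r=j'\mid\mathcal G_s).$$
Summing over $j'$ gives $\mathbb E_0[\mathbf 1\{W_r=j\}M_j(\tau_r)\mid\mathcal G_s]\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(W_r=j\mid\mathcal G_s)^2\le\mathbb E_0\Big[\frac{\mathbf 1\{W_r=j\}}{M_j(\tau_r)}\,\Big|\,\mathcal G_s\Big].\tag{2.3}$$

## 3 Tests based on the rearranged copula estimator

Let $\|f\|_{C^\beta}$ be the Hölder norm on $[0,1]^2$. It bounds the partial derivatives of order at most $\lceil\beta\rceil-1$, and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order. Fix $L>0$ and define
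$$\mathcal H(\varepsilon)=\{\text{copula densities }c:\ \|c-1\|_{C^\beta}\le L,\ \|c-1\|_{L^1}\ge\varepsilon\},$$
$$\varepsilon_n^*=(n^4\log n)^{-\beta/(8\beta+5)},\qquad k_n=\big\lceil(n^4\log n)^{1/(8\beta+5)}\big\rceil.$$
A test is a measurable function with values in $[0,1]$.

### 3.1 The minimax separation rate

**Theorem 1.** *Let $\beta>0$ and $\varepsilon_n=o(\varepsilon_n^*)$. For any deterministic bandwidths $1\le N\le n$ and any tests $\phi_n$,*
$$\limsup_{n\to\infty}\Big\{\inf_{c\in\mathcal H(\varepsilon_n)}\mathbb E_c\,\phi_n(\widehat{C^\uparrow})-\mathbb E_0\,\phi_n(\widehat{C^\uparrow})\Big\}\le0.$$
*The same holds for tests based on $S^*$.*

The bandwidth need not grow, and the test need not be continuous in any sense. The next result shows that the bound is sharp for $\beta\ge1$.

**Theorem 2.** *Let $\beta\ge1$, $\alpha\in(0,1)$ and $N=k_n$. There are tests $\phi_n$ with $\limsup_n\mathbb E_0\,\phi_n(\widehat{C^\uparrow})\le\alpha$ such that, whenever $\varepsilon_n/\varepsilon_n^*\to\infty$,*
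$$\inf_{c\in\mathcal H(\varepsilon_n)}\mathbb E_c\,\phi_n(\widehat{C^\uparrow})\to1.$$

For $\beta>11/8$ this bandwidth lies in the range treated by DKV. Theorem 1 implies the same lower bound for separation in $L^p$, $p>1$. We do not claim a matching upper bound in that case, or for $\beta<1$.

### 3.2 Alternatives that leave the limit theorem unchanged

Tests calibrated by the root-$n$ limit lose considerably more.

**Theorem 3.** *Let $\beta>0$ and $\varepsilon_n=o(n^{-2\beta/(4\beta+5)})$. For large $n$ there are $c_n\in\mathcal H(\varepsilon_n)$ and couplings of a sample from $c_n$ with a sample from the independence copula such that, for any deterministic bandwidths $N\le n^{1/4}$, the two estimators satisfy*
$$\sqrt n\,\big\|\widehat{C^\uparrow}_{c_n}-\widehat{C^\uparrow}_{0}\big\|_\infty\to0\quad\text{in probability}.$$

**Example.** DKV also consider a checkerboard estimator with a second bandwidth $N_2$. It coincides with $\widehat{C^\uparrow}$ on the lines $v=l/N_2$, and Theorem 1 covers its values on those lines only. By their Theorem 3, under its bandwidth conditions, the two estimators differ uniformly by $o(n^{-1/2})$, and the bound in its proof does not depend on the copula. Spearman's $\rho$ is Lipschitz in the supremum norm. Hence, for the bandwidths allowed by DKV, their standardised rearranged Spearman statistic has the same limit law under $c_n$ as under independence.

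## 4 Proofs of Theorems 1, 2 and 3

Throughout, $n$ is large and constants in $\lesssim$ depend only on $\beta$ and $L$. We use standard facts about a sum of independent Bernoulli variables with variance $s^2\ge1$. Its point probabilities are $O(1/s)$ and their first differences are $O(1/s^2)$, by Fourier inversion. By the Berry–Esseen theorem, replacing the sum by a normal variable with the same mean and variance changes the expectation of a function of total variation $B$ by $O(B/s)$.

### 4.1 Proof of Theorem 1

We use a prior of Ingster's type. Fix a smooth $\psi\not\equiv0$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $J_l=((l-1)/k,l/k]$ and $\psi_l(v)=\psi(kv-l+1)$. For signs $\xi_{al}$ define
$$c_\xi(u,v)=1+\delta\sum_{l:\,J_l\subset[1/4,3/4]}\xi_l(u)\psi_l(v),\qquad \xi_l(u)=\sum_{a=1}^k\xi_{al}\psi_a(u).\tag{4.1}$$
For $\delta\le1$ this is a copula density, with $\|c_\xi-1\|_{L^1}\asymp\delta$ and $\|c_\xi-1\|_{C^\beta}\lesssim\delta k^\beta$. Take $k=k_n$ and $\delta\asymp\varepsilon_n$ so that all $c_\xi$ lie in $\mathcal H(\varepsilon_n)$. Then
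$$\rho_n:=n^2\delta^4k^{-5/2}\sqrt{\log n}\to0.$$

Let $\mathbb P_1$ be the mixture over independent uniform signs. With probability tending to one, each $J_a$ contains at most $2n/k$ of the $U_i$. We condition on such $U_i$. By Pinsker's inequality, it suffices to show that the Kullback–Leibler divergence $\mathrm{KL}$ of the law of $S^*$ under $\mathbb P_1$ from its law under $\mathbb P_0$ is $O(\rho_n)$. Expectations and $L^2$-norms below refer to $\mathbb P_0$.

*Step 1: reduction to one strip.* The likelihood ratio of the sample is $\prod_l\Lambda_l$, where $\Lambda_l$ is the average over the signs of $\prod_i\{1+\delta\xi_l(U_i)\psi_l(V_i)\}$. The factor $\Lambda_l$ is $\mathcal F_{(l-1)/k}$-measurable and has conditional mean one given $\mathcal F_{l/k}$.

Apply the chain rule to the pieces of $S^*$ on the strips $J_l$, from the top down. The null law of a piece given $\mathcal F_{l/k}$ depends only on $S^*(l/k)$. By convexity, conditioning on all of $\mathcal F_{l/k}$ can therefore only increase its divergence. By (2.2), the conditional likelihood ratio of the piece is then $\mathbb E[\Lambda_l\mid\mathcal G_{l/k}]$. The conditional divergence is a function of the set $\{i:V_i\le l/k\}$, which has the same law under $\mathbb P_0$ and $\mathbb P_1$. Bounding it by the $\chi^2$-divergence gives
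$$\mathrm{KL}\le\sum_l\big\|\mathbb E[\Lambda_l-1\mid\mathcal G_{l/k}]\big\|_2^2.\tag{4.2}$$

*Step 2: terms of higher order.* Fix $l$ and expand the product. Odd orders vanish, so
$$\Lambda_l-1=\delta^2Q+R,\qquad Q=\sum_{i<i'}\Gamma_{ii'}\psi_l(V_i)\psi_l(V_{i'}),$$
where $\Gamma_{ii'}=\sum_a\psi_a(U_i)\psi_a(U_{i'})$ for $i\ne i'$, and $\Gamma_{ii}=0$. Each row of $\Gamma$ has at most $2n/k$ nonzero entries, all bounded by one. Thus
$$\|\Gamma\|_{\rm op}\le2n/k,\qquad\|\Gamma\|_F^2\le2n^2/k.$$
The terms of the expansion are orthogonal. The index set of a nonzero term of order $2q$ is a union of $q$ pairs, each with both $U$-values in one interval $J_a$. There are at most $n^2/k$ such pairs, and $\mathbb E\psi_l(V_i)^2\le1/k$. Hence
$$\|R\|_2^2\le\sum_{q\ge2}\frac{(n^2\delta^4/k^3)^q}{q!}\le\frac{\rho_n^2}{k}.\tag{4.3}$$

*Step 3: linear terms.* Put $b(v)=v^{-1}\int_0^v\psi_l$ and
$$\Psi_i(v)=\mathbb E[\psi_l(V_i)\mid\mathcal F_v]=\psi_l(V_i)\mathbf 1\{V_i>v\}+b(v)\mathbf 1\{V_i\le v\}.$$
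On $J_l$ we have $|b|\le1$ and $|b'|\le8$. For $I=(w,s]\subset J_l$, let $\Psi(I)$ be the vector with entries $\Psi_i(w)-\Psi_i(s)$. These entries are independent and centred, with variances $O(|I|)$. The same holds conditionally on $\mathcal F_s$. We claim that
$$\mathbb E\,\big\|\mathbb E[\Psi(I)\mid\mathcal G_s]\big\|^2\lesssim\sqrt{|I|\log n}.\tag{4.4}$$

By (2.2), $\mathbb E[\Psi_i(v)\mid\mathcal G_s]=\mathbb E[\psi_l(V_i)\mid\mathcal G_{s,v}]$ is a martingale as $v$ decreases from $s$. It is constant if $V_i>s$. Otherwise, with $p_{ir}=\mathbb P_0(V_i=\tau_r\mid\mathcal G_s)$, it equals
$$\sum_rp_{ir}\big[\psi_l(\tau_r)\mathbf 1\{\tau_r>v\}+b(v)\mathbf 1\{\tau_r\le v\}\big].$$
Its total variation on $J_l$ is bounded by a constant, so the second moment of its increment is the expected sum of its squared jumps. The jump at $\tau_r$ is at most $2p_{ir}$ in absolute value. Lemma 1 now gives (4.4).

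*Step 4: the quadratic term.* Let $\mathcal D_p$ be the partition of $J_l$ into $2^p$ equal intervals. For $I\in\mathcal D_p$ with upper half $I^+$ and lower half $I^-$, put $Q_I=\Psi(I^+)^\top\Gamma\Psi(I^-)$. Repeated bisection of $2Q=\Psi(J_l)^\top\Gamma\Psi(J_l)$ gives
$$Q=\sum_{p\ge0}\sum_{I\in\mathcal D_p}Q_I\quad\text{in }L^2.$$
Indeed, the remainder $\sum_{I\in\mathcal D_p}\Psi(I)^\top\Gamma\Psi(I)$ consists of $2^p$ martingale differences, each with second moment $O(\|\Gamma\|_F^2|I|^2)$.

Let $s$ be the midpoint of $I$ and $y=\mathbb E[\Psi(I^-)\mid\mathcal G_s]$. Then $\mathbb E[Q_I\mid\mathcal G_s]=\Psi(I^+)^\top\Gamma y$. Condition on the set $\{i:V_i\le s\}$ and on the values of those $V_i$, which fixes $y$. The entries of $\Psi(I^+)$ remain independent, with variances $O(|I|)$. Their conditional means $a_i$ are centred functions of $\mathbf 1\{V_i\le s\}$. They equal $b(s)-b(\sup I)$ when $V_i\le s$, so $|a_i|\lesssim|I|$ in both cases.

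The vector $a$ is $\mathcal F_s$-measurable. Jensen's inequality and (4.4) therefore give
$$\begin{aligned}\big\|\mathbb E[Q_I\mid\mathcal G_s]\big\|_2^2&\lesssim|I|\,\mathbb E\|\Gamma y\|^2+\mathbb E\big(a^\top\Gamma\Psi(I^-)\big)^2\\&\lesssim\|\Gamma\|_{\rm op}^2|I|^{3/2}\sqrt{\log n}+\|\Gamma\|_F^2|I|^3\ \lesssim\ \frac{n^2}{k^2}|I|^{3/2}\sqrt{\log n}.\end{aligned}$$
The same bound holds for the smaller $\sigma$-field $\mathcal G_{l/k}$.

By (2.2), $\mathbb E[Q_I\mid\mathcal G_{l/k}]$ is $\mathcal F_{\inf I}$-measurable, and $\mathbb E[Q_{I'}\mid\mathcal F_{\sup I'}]=0$ for every $I'$. Hence the projections belonging to distinct $I\in\mathcal D_p$ are orthogonal. The triangle inequality over $p$ yields
$$\big\|\mathbb E[Q\mid\mathcal G_{l/k}]\big\|_2^2\lesssim n^2k^{-7/2}\sqrt{\log n}\,\Big(\sum_{p\ge0}2^{-p/4}\Big)^2.$$
Together with (4.2) and (4.3), this gives $\mathrm{KL}\lesssim\rho_n$, uniformly in $N$. ∎

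### 4.2 Proof of Theorem 2

We first construct a test based on $S^*$. The order statistics are removed in Step 4. Let $N=k=k_n$ and
$$\sigma=\sqrt n/k,\qquad H_0=nk^{-2\beta},\qquad\lambda=H_0\sqrt{\log n},\qquad D=\lfloor k^{1/(3\beta)}\rfloor,\qquad B=D^{1/10}.$$
Since $\beta\ge1$,
$$\lambda^2\asymp k^{5/2}\sqrt{\log n},\qquad\sigma\ge\sqrt{H_0}\ge k^{3/5},\qquad\sigma(D/k)^\beta\le1,\qquad D^{2\beta+1}\le k.\tag{4.5}$$
Put $v_l=l/k$, $r_l=\min(l,k-l)$, $s_l^2=mv_l(1-v_l)\asymp\sigma^2r_l$ and $\mathcal L=\{l:r_l\ge\sqrt D\}$. For $l\in\mathcal L$ define a weight and an inner product by
$$w_l(x)=\min\Big\{\exp\frac{(x-mv_l)^2}{2s_l^2},\,B\Big\},\qquad\langle f,g\rangle_l=\frac1\sigma\sum_{x=0}^nw_l(x)f(x)g(x).$$
The function $\log w_l$ has Lipschitz constant $O(\sqrt{\log n}/s_l)$.

Let $F^0_{jl}$ be the distribution function of $\mathrm{Bin}(S_j(v_{l+1}),\,l/(l+1))$, which is the null law of $S_j(v_l)$ given $\mathcal F_{v_{l+1}}$. Define
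$$Z_l(x)=\sum_j\big[\mathbf 1\{S_j(v_l)\le x\}-F^0_{jl}(x)\big],\qquad T=\sum_{l\in\mathcal L}\Big(\|Z_l\|_l^2-\sum_j\langle F^0_{jl},1-F^0_{jl}\rangle_l\Big),$$
$$\Theta_l^2=\sum_{a\in\mathbb Z}\Big(\sum_jw_l(S_j(v_l))\,\mathbf 1\{a\sigma\le S_j(v_l)<(a+1)\sigma\}\Big)^2,\qquad\theta_l^2=k^2\sqrt{\log n/r_l}.$$
Each sum over $j$ splits into sums that involve a single level, so these statistics are functions of $S^*$. For constants $K_1,K_2$, the test rejects if at least one of the following holds:

1. $|S_j(v_l)-mv_l|>s_l\log n$ for some $j$ and some $1\le l<k$;
2. $\Theta_l>K_1\theta_l$ for some $l\in\mathcal L$;
3. $T>K_2\lambda$.

In Steps 1–3 we condition on the $U_i$. As $k=o(\sqrt n)$, we may assume that $U_i\in[(j-2)/k,(j+1)/k]$ for all $j$ and $i\in A_j$. All bounds are uniform over such $U_i$ and over $c\in\mathcal H(\varepsilon_n)$.

We call a quantity *negligible* if it is $O(n^{-p})$ for every $p$. All statistics are bounded by a power of $n$, so we omit negligible errors and events of negligible probability, here and in Lemmas 4 and 5.

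*Step 1: the first two rules.* Under $\mathbb P_0$, rule 1 rejects with negligible probability, by Bernstein's inequality. By the Berry–Esseen bound, each summand in the inner sum of $\Theta_l^2$ has null mean $O(r_l^{-1/2})$, and $\mathbb E_0w_l(S_j(v_l))\lesssim\sqrt{\log n}$. Hence
$$\mathbb E_0\Theta_l^2\lesssim kB^2+\theta_l^2\lesssim\theta_l^2.$$
Changing one slice changes $\Theta_l$ by at most $2B$. Under any $c$, McDiarmid's inequality therefore gives $|\Theta_l-\mathbb E\Theta_l|\le B\sqrt k\log n=o(\theta_l)$. So rule 2 rejects with negligible null probability if $K_1$ is large.

Under an alternative, $\operatorname{Var}S_j(v_l)\lesssim s_l^2$. Thus rule 1 or 2 rejects with probability tending to one unless
$$|\mathbb ES_j(v_l)-m_jv_l|\le2s_l\log n\ \text{ for all }j,l,\qquad\mathbb E\Theta_l^2\le4K_1^2\theta_l^2\ \text{ for all }l\in\mathcal L.\tag{4.6}$$
We assume (4.6) in Steps 2 and 3. It also holds under $\mathbb P_0$.

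*Step 2: the noise in $T$.* Let $F_{jl}$ be the true conditional distribution function of $S_j(v_l)$ given $\mathcal F_{v_{l+1}}$. Put
$$\zeta_{jl}=F_{jl}-F^0_{jl},\qquad\chi_{jl}=\mathbf 1\{S_j(v_l)\le\cdot\}-F_{jl},\qquad b_{jl}=\langle F_{jl},1-F_{jl}\rangle_l-\langle F^0_{jl},1-F^0_{jl}\rangle_l.$$
Write $\zeta_l$ and $\chi_l$ for the sums over $j$, and $\Omega_l$ for the conditional covariance operator of $\chi_l$. Then $T=T_1+2T_2+T_3+T_4$, where, with $l$ ranging over $\mathcal L$,
$$T_1=\sum_l\|\zeta_l\|_l^2,\quad T_2=\sum_l\langle\zeta_l,\chi_l\rangle_l,\quad T_3=\sum_l\big(\|\chi_l\|_l^2-\operatorname{tr}\Omega_l\big),\quad T_4=\sum_{j,l}b_{jl}.$$
For independent centred vectors $z_j$ whose sum has covariance $\Sigma$, expanding the square gives
$$\operatorname{Var}\Big\|\sum_jz_j\Big\|^2\le2\operatorname{tr}\Sigma^2+\sum_j\mathbb E\|z_j\|^4.\tag{4.7}$$
The summands of $T_3$ are martingale differences. With $\mathcal V=\sum_l\operatorname{tr}\Omega_l^2$, Lemma 5 and (4.5)–(4.7) give
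$$\mathbb E\mathcal V\lesssim\sum_l\theta_l^2\lesssim\lambda^2,\qquad\mathbb ET_3^2\lesssim\lambda^2+k^2B^2\lesssim\lambda^2.\tag{4.8}$$
Under $\mathbb P_0$ we have $T=T_3$. The test therefore has asymptotic level at most $\alpha$ if $K_2$ is large.

*Step 3: the signal in $T$.* Let $h=c-1$, $\bar h(u,v)=\int_0^1h(u,tv)\,dt$ and $f=h-\bar h$. This is the hazard transform of Efron and Johnstone (1990), run from the top down. For $1\le j\le k$ and $0\le l<k$, define the cell
$$E_{jl}=\big([(j-2)/k,(j+1)/k]\cap[0,1]\big)\times[v_l,v_{l+1}],$$
and put
$$\mu_{jl}=\sigma\max_{E_{jl}}|f|,\qquad\eta_{jl}=\frac{\mu_{jl}^2}{1+\mu_{jl}},\qquad H_l^{\rm row}=\sum_j\eta_{jl},\qquad H=\sum_{l=0}^{k-1}H_l^{\rm row}.$$
Call a cell *good* if on it $f$ has constant sign and $\min|f|\ge\frac12\max|f|$. By Lemma 3, $H/H_0\to\infty$, and for $l\in\mathcal L$,
$$\omega_{jl}:=(\mu_{jl}+\log n)/\sqrt{r_l}\lesssim D^{-1/4}\log n.$$

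The vectors $\zeta_{jl}$ are independent over $j$. Let $\Sigma_l$ be the covariance operator of their sum. Lemma 4(a) gives
$$\operatorname{tr}\Sigma_l\lesssim BH_l^{\rm row},\qquad\|\Sigma_l\|_{\rm op}\lesssim BD^{-1/4}H_l^{\rm row}\log n,\qquad\|\mathbb E\zeta_{jl}\|_l^2=o(\eta_{jl}).$$
The last bound, Lemma 4(b) and Lemma 3(b) imply $\sum_l\operatorname{tr}\Sigma_l\gtrsim H\sqrt{\log n}$.

If $e$ is a unit vector parallel to $\mathbb E\zeta_l$, then
$$\|\zeta_l\|_l^2\ge\|\zeta_l-\mathbb E\zeta_l\|_l^2-\langle\zeta_l-\mathbb E\zeta_l,e\rangle_l^2.$$
By (4.7), it follows that
$$\mathbb E\big(\operatorname{tr}\Sigma_l-\|\zeta_l\|_l^2\big)_+\lesssim BD^{-1/8}H_l^{\rm row}\sqrt{\log n}+B\big(H_l^{\rm row}\max_j\eta_{jl}\big)^{1/2}.$$
The sum of these bounds is $o(H)$, by the Cauchy–Schwarz inequality and Lemma 3(b). Hence there is a number $t_0\asymp H\sqrt{\log n}$ with
$$\mathbb P(T_1\ge t_0)\to1,\qquad t_0/\lambda\to\infty.$$

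It remains to compare the other terms with $T_1$. By (4.8), $T_3=o_{\mathbb P}(t_0)$. For $T_4$ we use Lemma 4(c), directly when $\mu_{jl}>1$ and with the Cauchy–Schwarz inequality when $\mu_{jl}\le1$. This gives
$$|T_4|\lesssim BH\big(\sigma^{-1}+D^{-1/4}\log^{3/2}n\big)+B\sqrt H\,\big(k^2/\sigma^2+k\log^4n\big)^{1/2}=o(H).$$
Finally, $T_2$ is a martingale with predictable variation $\langle T_2\rangle\le\sqrt{\mathcal V}\,T_1$. Put $\lambda'=\sqrt{\lambda t_0}$, so that $\mathbb P(\sqrt{\mathcal V}>\lambda')\to0$. Stopping and Chebyshev's inequality give $\mathbb P(|T_2|\ge x,\langle T_2\rangle\le y)\le y/x^2$. Applying this on the events $2^pt_0\le T_1<2^{p+1}t_0$, we get
$$\mathbb P\big(|T_2|>T_1/8,\ T_1\ge t_0,\ \sqrt{\mathcal V}\le\lambda'\big)\lesssim\sum_{p\ge0}\frac{\lambda'}{2^pt_0}\to0.$$
Thus $T\ge t_0/2>K_2\lambda$ with probability tending to one.

*Step 4: passing to ranks.* We use the randomisation of Bell and Doksum (1965). Draw the order statistics $V'_{(1)}<\dots<V'_{(n)}$ of an independent uniform sample, replace each $V_{(i)}$ by $V'_{(i)}$, and apply the test to the modified sample. By (2.1), its rejection probability given the data is a function $\phi_n(\widehat{C^\uparrow})$. The null law is unchanged.

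Suppose first that $c\ge1/2$. Given the $V$-order statistics, the $U$-values paired with them are independent, with densities $c(\cdot,V_{(i)})$. For a genuine sample with order statistics $V'_{(i)}$, the densities would be $c(\cdot,V'_{(i)})$. By convexity and the Lipschitz property of $c$, the divergence of the modified unordered sample from a genuine one is at most
$$2\sum_i\mathbb E\big\|c(\cdot,V_{(i)})-c(\cdot,V'_{(i)})\big\|_\infty^2\lesssim\sum_i\operatorname{Var}V_{(i)}\le1.$$
For any laws $P',P$ and any event $A$, we have $P'(A)\log(1/P(A))\le\mathrm{KL}(P'\|P)+\log2$. So the acceptance probability still tends to zero.

If $\min c<1/2$, then $h\le-1/4$ on a square with side $\gtrsim1$. For $U_i$ as above, $|\mathbb E[S_j(v_l)\mid U_1,\dots,U_n]-m_jv_l|\gtrsim m$ for some $j,l$. The substitution changes the counts by $O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(m)$, so rule 1 rejects with probability tending to one. ∎

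**Remark.** The loss in Theorem 1 is not due to ranking. The chi-squared test based on the $(U_i,V_i)$ is uniformly consistent over the Hölder ball when $\|c-1\|_{L^2}\gg n^{-2\beta/(4\beta+2)}$ (Arias-Castro et al., 2018, Theorem 2). For $\beta\ge1$ and $c\ge1/2$, Step 4 shows that the substitution in either coordinate gives a law contiguous to the original one. The two substitutions in succession therefore do so too. Densities with $\min c<1/2$ are detected by the empirical copula. Thus rank tests attain the classical rate.

### 4.3 Proof of Theorem 3

Take $c_n$ from (4.1) with all signs positive, $k=\lceil n^{2/(4\beta+5)}\rceil$ and $\delta\asymp\varepsilon_n$. Put $a=\sum_{l=1}^k\psi_l$ and $\gamma=\delta/k$. Then
$$n\gamma^2=o(\sqrt k),\qquad k\lesssim n^{2/5}.$$
The function $g(u,v)=\int_0^v(c_n(u,w)-1)\,dw$ is $a(u)$ times a function of $v$ that is bounded by $\gamma$ and vanishes outside $[1/4,3/4]$.

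Start from a null sample and apply to each $V_i$ the conditional quantile function of $c_n$ given $U_i$. The new counts are
$$S_j'(v)=\#\{i\in A_j:V_i\le v+g(U_i,v)\}.$$
With probability tending to one, $|\sum_{U_i\in I}a(U_i)|\le3n/k$ for all intervals $I$. Indeed, the means are at most $2n/k$ in absolute value, and the fluctuations are uniformly $O_{\mathbb P}(\sqrt n)$ by the maximal inequality for VC classes.

Condition on such $U_i$ and fix $v\in[1/4,3/4]$. With $g_i=g(U_i,v)$ and $G_j=\sum_{i\in A_j}g_i$, we have
$$|G_j|\lesssim\frac{\gamma n}{\max(N,k)},\qquad\Big|\sum_jG_j\Big|\lesssim\frac{\gamma n}k.$$
Fix an integer $0\le x\le n$ and let $\Delta_j=(S_j'(v)-x)_+-(S_j(v)-x)_+$. Let $\varphi_j(t)=\mathbb E(S-x)_+$, where $S$ is a sum of independent Bernoulli$(v+tg_i)$ variables, $i\in A_j$. Writing $S^{(i,i')}$ for the sum without two of its terms,
$$\varphi_j'(0)=G_j\,\mathbb P(\mathrm{Bin}(m_j-1,v)\ge x),\qquad\varphi_j''(t)=\sum_{i\ne i'}g_ig_{i'}\,\mathbb P(S^{(i,i')}=x-1).$$
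The probabilities in the first formula vary with $j$ by $O(m^{-1/2})$. Those in the second equal $\mathbb P(S=x-1)+O(1/m)$. Taylor's formula gives
$$\Big|\sum_j\mathbb E\Delta_j\Big|\lesssim\frac{\gamma n}k+\gamma\sqrt{nN}+\sum_j\Big(\frac{G_j^2}{\sqrt m}+m\gamma^2\Big)\lesssim o(\sqrt n)+\sqrt n\,\frac{n\gamma^2}{\sqrt k}=o(\sqrt n).$$

By Bernstein's inequality, $|\Delta_j|\le|S_j'(v)-S_j(v)|\le|G_j|+(1+\sqrt{m\gamma})\log^2n$ outside an event of negligible probability. The $\Delta_j$ are independent, so truncation and Hoeffding's inequality give, again up to a negligible probability,
$$\Big|\sum_j(\Delta_j-\mathbb E\Delta_j)\Big|\lesssim\big(\gamma^2n^2/k+N+n\gamma\big)^{1/2}\log^3n=o(\sqrt n).$$
Hence $\sum_j\Delta_j=o_{\mathbb P}(\sqrt n)$, uniformly in $x$ and in $v\in\{0,1/n,\dots,1\}$. The case $x=0$ shows that the totals $R(v)=\sum_jS_j(v)$ and $R'(v)=\sum_jS_j'(v)$ differ by $o_{\mathbb P}(\sqrt n)$.

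By (2.1),
$$n\widehat{C^\uparrow}_0\big(t,R(v)/n\big)=\min_{x\in\{0,\dots,n\}}\Big\{Ntx+\sum_j(S_j(v)-x)_+\Big\},$$
and likewise for the transformed sample. Each estimator changes by at most $|w-w'|+1/n$ when its second argument moves from $w$ to $w'$. The points $R(v)/n$ have gaps $O_{\mathbb P}(\log n/n)$, and the claim follows. ∎

## A Appendix: technical lemmas

**Lemma 1.** *Let $s\in[1/4,3/4]$, $0<\Delta\le(\log n)^{-2}$ and $p_{ir}=\mathbb P_0(V_i=\tau_r\mid\mathcal G_s)$. Uniformly in $1\le N\le n$,*
$$\mathbb E_0\sum_{r:\,\tau_r>s-\Delta}\ \sum_ip_{ir}^2\lesssim\sqrt{\Delta\log n}.$$

*Proof.* By symmetry within slices, $p_{ir}=\mathbb P_0(W_r=j\mid\mathcal G_s)/S_j(s)$ for $i\in A_j$ with $V_i\le s$. By (2.3), the left-hand side is at most
$$\sum_j\mathbb E_0\Big[\frac1{S_j(s)}\sum_{i\in A_j:\ s-\Delta<V_i\le s}\frac1{M_j(V_i)}\Big],\tag{A.1}$$
where terms with $S_j(s)=0$ are zero. We construct numbers $q_j(x,w)$ that bound the conditional mean of $1/M_j(w)$ given all of slice $j$, on the event $S_j(s)=x$, and that satisfy
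$$\sum_j\mathbb E_0\,q_j(S_j(s),w)\lesssim\sqrt{\log n/(s-w)}.\tag{A.2}$$
Given $S_j(s)$, the points of slice $j$ below $s$ are uniform. So (A.1) is at most the integral of (A.2) against $dw/s$ over $(s-\Delta,s]$, which proves the lemma.

Let $d=\sqrt{m(s-w)}$, and let $\mathcal X$ be the set of integers within $2\sqrt{m\log n}$ of $ms$. By Hoeffding's inequality, $\mathbb P_0(S_j(s)\notin\mathcal X)\le1/n$. Let $d_0\ge1$ be a large constant.

Suppose $d\le d_0$. We count only the slices tied with $j$ at level $s$, and let $q_j(x,w)$ be the conditional mean of the reciprocal of their number. The sum in (A.2) is then the expected number of distinct values among the $S_j(s)$. This is at most $|\mathcal X|+1\lesssim\sqrt{m\log n}$, which gives (A.2).

Suppose $d>d_0$, so that $m\ge\log^2n$, and let $x\in\mathcal X$. Within distance $d$ of $x$, ratios of consecutive binomial probabilities are $1+O(\sqrt{\log n/m})$. Moreover $d\sqrt{\log n/m}\le1$, and adding one trial changes these probabilities by a bounded factor. Hence
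$$\mathbb P_0(S_{j'}(s)=x')\asymp\mathbb P_0(S_j(s)=x)\quad\text{for }|x'-x|\le d.$$

Assume that $S_j(w)\ge xw/s$. The counts move by unit steps, one at a time. So a slice $j'$ has met $j$ by $w$ if $x\le S_{j'}(s)\le x+d$ and $S_{j'}(w)\le xw/s$. Given such a value of $S_{j'}(s)$, the variable $S_{j'}(w)$ is binomial, with variance $\asymp d^2$ and mean within $d$ of $xw/s$. By the Berry–Esseen theorem, the second condition then has probability $\gtrsim1$ if $d_0$ is large. If instead $S_j(w)<xw/s$, use the conditions $x-d\le S_{j'}(s)\le x$ and $S_{j'}(w)\ge xw/s$.

Thus, given slice $j$, the other slices meet it independently, each with probability at least some $\pi\asymp d\,\mathbb P_0(S_j(s)=x)$. Since $\mathbb E[1/(1+\mathrm{Bin}(N-1,\pi))]\le1/(N\pi)$, we may take $q_j=1/(N\pi)$ on $\mathcal X$ and $q_j=1$ elsewhere. The sum in (A.2) is then $\lesssim|\mathcal X|/d+1$, as required. ∎

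**Lemma 2.** *Let $\beta\ge1$ and $\|g\|_{C^\beta}\le2L$. Suppose that the maximum $A$ of $|g|$ over a square of side $d$ in $[0,1]^2$ satisfies $A\ge d^\beta$. Then, on a subsquare of side $\gtrsim d$, the function $g$ has constant sign and $|g|\ge A/2$.*

*Proof.* On the square, $g$ differs from a Taylor polynomial by a function of size $O(d^\beta)$ with Lipschitz constant $O(d^{\beta-1})$. The polynomial is $O(A)$ there, so its Lipschitz constant is $O(A/d)$, by scaling and equivalence of norms. The same bound holds for $g$. Take a small subsquare containing a maximiser of $|g|$. ∎

The remaining lemmas use the notation and assumptions of Section 4.2, including (4.6).

**Lemma 3.** *Let $c\in\mathcal H(\varepsilon_n)$ with $\varepsilon_n/\varepsilon_n^*\to\infty$.*

*(a) $\mu_{jl}\lesssim1+\sqrt{r_l}\log n/D$, and $\|h\|_\infty+\|f\|_\infty\lesssim k^{-1/10}$.*

*(b) $H/H_0\to\infty$ and $\sum_l\max_j\eta_{jl}\lesssim H/D$. The sum of $\eta_{jl}$ over good cells with $l\in\mathcal L$ is $\gtrsim H$.*

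*Proof.* (a) Let $A$ be the maximum of $|h|$ on a square of side $D/k$ containing $(u,v)$, and put $r=k\min(v,1-v)$. If $A<(D/k)^\beta$, then $\sigma A\le1$ by (4.5). Otherwise Lemma 2 gives $\gtrsim D$ consecutive cells of one slice $j$ on which $h$ has constant sign and $|h|\ge A/2$. Across these cells, the function $w\mapsto\mathbb ES_j(w)-m_jw$ changes by $\gtrsim\sigma^2DA$. By (4.6), this change is $\lesssim\sigma\sqrt{r+D}\log n$. In both cases,
$$\sigma|h(u,v)|\lesssim1+\sqrt r\log n/D.$$
The same bound holds for $\bar h$, because $v\bar h=\int_0^vh=-\int_v^1h$. Both claims follow, since $\sigma\ge k^{3/5}$.

(b) We have $\partial_v\bar h=f/v$ and $\bar h(u,1)=0$. By Fubini's theorem, $\|\bar h\|_{L^1}\le\|f\|_{L^1}$, so $\|f\|_{L^1}\ge\varepsilon_n/2$. The function $x^2/(1+x)$ is convex and increasing, so Jensen's inequality gives $H\gtrsim\min(n\varepsilon_n^2,k^2)$. Thus $H/H_0\to\infty$.

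Next, $\|f\|_{C^\beta}\le2L$. Apply Lemma 2 to $f$ on a square of side $p/k$ containing $E_{jl}$, where $p_0\le p\le k$ and $p_0$ is a large constant. The subsquare contains $\gtrsim p^2$ cells, all of them good. Therefore
$$\eta_{jl}\lesssim\frac{H_0p^{2\beta}}{k^2}+\frac1{p^2}\sum_{\substack{E_{j'l'}\text{ good}\\|j'-j|,\,|l'-l|\le2p}}\eta_{j'l'}.$$
Summing with $p=p_0$ shows that the good cells contribute $\gtrsim H$. Taking $p=D$ and using (4.5) gives
$$\sum_l\max_j\eta_{jl}+\sum_j\max_l\eta_{jl}\lesssim H_0D^{2\beta}/k+H/D\lesssim H/D.$$
In particular $H_l^{\rm row}\lesssim H/D$ for every $l$, so the $O(\sqrt D)$ rows outside $\mathcal L$ contribute $o(H)$. ∎

**Lemma 4.** *Under the assumptions of Lemma 3, the following hold for $l\in\mathcal L$.*

*(a) $\|\zeta_{jl}\|_l^2\lesssim B\eta_{jl}$, and $\mathbb E\langle\zeta_{jl},e\rangle_l^2\lesssim B\omega_{jl}\eta_{jl}$ for every deterministic unit vector $e$.*

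*(b) If $E_{jl}$ is good, then $\mathbb E\|\zeta_{jl}\|_l^2\gtrsim\eta_{jl}\sqrt{\log n}$.*

*(c) $|b_{jl}|\lesssim B\mu_{jl}\big(\sigma^{-1}+\omega_{jl}\sqrt{\log n}\big)$.*

*Proof.* We drop the subscript $jl$. Outside a negligible event, $S_j(v_{l+1})\asymp\sigma^2l$. Given $\mathcal F_{v_{l+1}}$, the count $S_j(v_l)$ is a sum of $S_j(v_{l+1})$ independent Bernoulli variables. Their parameters are $l/(l+1)-d_i$, where
$$d_i=\frac l{l+1}\cdot\frac1{1+\bar h(U_i,v_{l+1})}\int_{v_l}^{v_{l+1}}\frac{f(U_i,v)}v\,dv.$$
Hence $|d_i|=o(1/l)$ and $\sum|d_i|\lesssim\sigma\mu$. On a good cell the $d_i$ have a common sign and $\sum|d_i|\asymp\sigma\mu$.

For $t\in[0,1]$, let $S^t$ be the sum with parameters $l/(l+1)-td_i$. Let $F^t$ be its distribution function, and let $S^{t,i}$ be the sum without term $i$. All these sums have variance $\asymp\sigma^2$, and their means lie within $O(1+\sigma\mu)$ of $y=S_j(v_{l+1})\,l/(l+1)$. Differentiating $F^t$ in $t$ gives
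$$\zeta(x)=\int_0^1\sum_id_i\,\mathbb P(S^{t,i}=x)\,dt.\tag{A.3}$$
Thus $\sum_x|\zeta(x)|\lesssim\sigma\mu$ and $|\zeta|\lesssim\min(1,\mu)$. This proves the first part of (a).

Let $\mathcal W$ be the interval centred at $y$ whose half-length is a large multiple of $\sigma(\mu+\log n)\asymp\omega s_l$. By Bernstein's inequality, $\zeta$ and $F^t(1-F^t)$ are negligible outside $\mathcal W$, and $S_j(v_l)\in\mathcal W$ outside a negligible event. On $\mathcal W$,
$$w_l(x)=w_l(y)\big(1+O(\omega\sqrt{\log n})\big).\tag{A.4}$$
The point probabilities of $S_j(v_{l+1})$ are $O(1/s_l)$, so $\mathbb P(x\in\mathcal W)\lesssim\omega$ for every $x$. Since $\langle\zeta,e\rangle_l^2\le\|\zeta\|_l^2\|e\mathbf 1_{\mathcal W}\|_l^2$ up to a negligible error, the second part of (a) follows.

On a good cell, (A.3) shows that $|\zeta|/\sum|d_i|$ is a mixture of the laws of the $S^{t,i}$. By Chebyshev's inequality, half of its mass lies on $O(\sigma(1+\mu))$ integers. The Cauchy–Schwarz inequality gives $\sum_x\zeta(x)^2\gtrsim\sigma\eta$. By (A.4), it follows that $\mathbb E\|\zeta\|_l^2\gtrsim\eta\,\mathbb Ew_l(S_j(v_l))$.

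By Lemma 3(a), $S_j(v_l)$ has variance $s_l^2(1+O(k^{-1/10}))$. Replacing it by a normal variable changes $\mathbb Ew_l$ by $O(B/s_l)=o(1)$. Since $w_l$ increases with $|x-mv_l|$, the normal expectation is smallest when the mean is $mv_l$. In that case the range $|x-mv_l|\le s_l\sqrt{2\log B}$ contributes $\gtrsim\sqrt{\log B}\asymp\sqrt{\log n}$. This proves (b).

For (c), we have
$$\frac d{dt}\sum_xF^t(x)(1-F^t(x))=\sum_id_i\,\mathbb E\big[1-2F^t(S^{t,i})\big].$$
Replacing $F^t$ by the distribution function of $S^{t,i}$ changes the expectation by $O(1/\sigma)$. The expectation then equals minus the probability that two independent copies of $S^{t,i}$ coincide, which is also $O(1/\sigma)$. So the unweighted sum changes by $O(\mu)$ between $t=0$ and $t=1$. Now use (A.4) and $|F^1(1-F^1)-F^0(1-F^0)|\le|\zeta|$. ∎

**Lemma 5.** *Under $\mathbb P_0$, or under the assumptions of Lemma 3, we have $\mathbb E\|\chi_{jl}\|_l^4\lesssim B^2$ and $\mathbb E\operatorname{tr}\Omega_l^2\lesssim\mathbb E\Theta_l^2$ for $l\in\mathcal L$.*

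*Proof.* Condition on $\mathcal F_{v_{l+1}}$. Write $S_j=S_j(v_l)$, and let $z_j$ be its conditional mean. As in Lemma 4, its conditional variance is $O(\sigma^2)$. The first claim follows from
$$\sum_x\chi_{jl}(x)^2\le\sum_x|\chi_{jl}(x)|\lesssim|S_j-z_j|+\sigma.$$

The exponential Chebyshev inequality gives $\operatorname{Var}\chi_{jl}(x)=F_{jl}(x)(1-F_{jl}(x))\lesssim e^{-4|x-z_j|/\sigma}$. Bound each covariance by the product of the standard deviations. As $\log w_l$ has Lipschitz constant $o(1/\sigma)$, we obtain
$$\operatorname{tr}\Omega_l^2\lesssim\sum_{j,j'}\Big(\frac1\sigma\sum_xw_l(x)e^{-2(|x-z_j|+|x-z_{j'}|)/\sigma}\Big)^2\lesssim\sum_{j,j'}w_l(z_j)w_l(z_{j'})e^{-|z_j-z_{j'}|/\sigma}.$$
For each pair, $S_j$ and $S_{j'}$ both lie within $O(\sigma)$ of their means with conditional probability at least $1/2$. The last sum is therefore bounded by a constant times the conditional mean of
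$$\sum_{j,j'}w_l(S_j)w_l(S_{j'})e^{-|S_j-S_{j'}|/\sigma}.$$
Let $t_a$ denote the inner sums in the definition of $\Theta_l^2$. The last expression is $\lesssim\sum_{a,a'}t_at_{a'}e^{-|a-a'|}\lesssim\sum_at_a^2=\Theta_l^2$. ∎
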